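# The Optimal Partition of Second Order Cone Optimization Cannot Be Identified in Polynomial Time in the Blum–Shub–Smale Model Unless Factoring Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal partition of a second order cone optimization (SOCO) problem can be identified with a number of operations polynomial in the dimensions alone. We use the Blum–Shub–Smale model: the data are real, and the operations are $+,-,\times,\div$ and comparisons, without exact square roots. We prove that the answer is negative, unless polynomial-size circuits factor a constant fraction of the products of two random primes for infinitely many lengths. The Shub–Smale hypothesis on factorials gives the same conclusion. The hard problems are strictly feasible, have unique strictly complementary solutions, and differ only in their cost vectors.

Under either hypothesis, second order cone and semidefinite feasibility are not in $\mathrm P_{\mathbb R}$, even with an oracle for linear optimization, and $\mathrm P_{\mathbb R}\ne \mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. Under the $\tau$-conjecture, deciding feasibility with $k$ cones of total dimension $n$ takes $n^{\Theta(k)}$ operations for large $k\le n^{1-\varepsilon}$.

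**Key words:** Second Order Cone Optimization; Optimal Partition; Real-Number Model; Straight-Line Programs

**MSC:** 90C22, 90C60, 68Q17

## 1. Introduction

In linear optimization (LO), the optimal partition can be read off a point far enough along the central path. A strongly polynomial rounding step then gives an exact solution, and this scheme extends to a large class of complementarity problems [12]. Vavasis and Ye [25] showed that the whole computation can be done in a number of operations that depends only on the constraint matrix. This number is polynomial when the matrix has small integer entries, whatever the real right-hand side and costs may be.

Terlaky and Wang [23] proved that the SOCO partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ of [7] can also be identified near the central path, and they concluded that identification has polynomial complexity. Their threshold for the barrier parameter depends on two condition numbers $\sigma_1,\sigma_2$ and on the constants of an error bound. The resulting operation count is therefore not bounded in terms of the dimensions. Whether some algorithm avoids this dependence is the SOCO version of Smale's ninth problem [21].

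The corresponding question for feasibility goes back to Ramana [19]. He placed semidefinite optimization (SDO) feasibility in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$, leaving membership in $\mathrm P_{\mathbb R}$ open; see [11] for an exact dual within SOCO. The known general algorithms are exponential [4, 10, 18].

For rational data, SDO feasibility is at least as hard as comparing sums of square roots (see [9]), deciding the sign of an arithmetic circuit [22], and solving stochastic games [6]. A recent upper bound in that setting is given in [14]. The reductions just listed give no lower bound in the real-number model. For instance, a sum of square roots of integers can be compared with an integer in a number of arithmetic operations polynomial in the bit length [24]. Large algebraic degree [1, 17] restricts closed formulas for solutions, but it does not exclude fast decisions, because repeated squaring produces exponential degree.

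We answer the real-number question negatively, assuming either that factoring is hard or that the Shub–Smale hypothesis holds. Under either assumption we obtain the following.

- No polynomial algorithm identifies the optimal partition. This holds even when $\mathcal T=\emptyset$, the matrix and right-hand side have entries in $\{-1,0,1,2\}$, and an LO oracle is available.
- SOCO and SDO feasibility are not in $\mathrm P_{\mathbb R}$.
- For algorithms without real constants, the dependence on the condition number cannot be reduced to $(\log\log(1/\sigma_1))^{1-\varepsilon}$.
- No polynomial rounding procedure exists, even if the partition and the exact optimal value are supplied.

Some hypothesis is to be expected, since an unconditional proof would separate $\mathrm P_{\mathbb R}$ from $\mathrm{NP}_{\mathbb R}$. The results concern the model of Section 2. They do not cover algorithms that take exact square roots or exploit integrality of the data, and they do not settle the Turing complexity of SOCO.

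Several ingredients are known. A decision procedure must compute a multiple of the polynomial that defines an irreducible boundary; this is used, for example, in [8]. The elimination of machine constants follows [5]. The passage from short programs to average-case factoring follows Lipton [13].

Shub and Smale [20] derived $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$ from their hypothesis by testing membership in $\{1,\dots,n\}$. Over the ordered reals that test is easy by binary search, and even the knapsack problem has shallow decision trees [15]. Our observation is that SOCO has an irreducible boundary which splits into the knapsack hyperplanes after a substitution. The algorithm only sees the irreducible boundary, so it must compute a polynomial that vanishes on all those hyperplanes at once. We are not aware of an earlier derivation of $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}$ from either hypothesis.

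Section 2 fixes the model and the hypotheses. Section 3 proves the lower bound for identification and feasibility. Section 4 extends it to rounding and to problems with few cones, and Section 5 lists what remains open.

**Notation.** Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. For $\beta=(\beta_1,\dots,\beta_r)$ we write $\beta^2=(\beta_1^2,\dots,\beta_r^2)$ and $\Sigma\beta=\beta_1+\dots+\beta_r$.

## 2. Preliminaries

Let $\mathcal K$ be a product of $k$ cones $\{x^i\in\mathbb R^{n_i}: x^i_1\ge\|x^i_{2:n_i}\|\}$, and let $n=\sum n_i$. A cone with $n_i=1$ is a half-line. Consider

$$
(P)\ \ \min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad
(D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.
$$

The standing assumptions of [23] are that $A$ has full row rank and that both problems are strictly feasible.

A block $i$ is in $\mathcal B$ if $x^i$ is interior for some optimal solution, and in $\mathcal N$ if $s^i$ is interior for some optimal solution. It is in $\mathcal R$ if $x^i$ and $s^i$ are both nonzero for some optimal pair. The remaining blocks form $\mathcal T$. The condition numbers of [23] are

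$$
\sigma_1=\min_{i\in\mathcal B\cup\mathcal N}\kappa_i,\qquad
\sigma_2=\min_{i\in\mathcal R}\kappa_i,\qquad
\kappa_i=\max\big(x_1^i+s_1^i-\|x^i_{2:n_i}+s^i_{2:n_i}\|\big),
$$

where the maximum is over optimal pairs.

**The model.** Fix a finite set $\mathcal C\subset\mathbb R$ of constants containing 0 and 1. An *algorithm* starts from the input numbers and $\mathcal C$. It may add, subtract, multiply and divide stored numbers, and test their signs. Its cost is the number of arithmetic operations.

Discrete computation and random bits are free, and the program may depend arbitrarily on the dimensions. A discrete output depends only on the test outcomes and the random bits. Every Blum–Shub–Smale machine [5] is an algorithm in this sense.

A *straight-line program* over a finite set $\mathcal C\subset\mathbb C$ is a sequence of additions, subtractions and multiplications. Its operands are variables, elements of $\mathcal C$, or earlier results. Let $\tau_{\mathcal C}(F)$ be the least length of a program computing the polynomial $F$, and put $\tau=\tau_{\{0,1\}}$.

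If $\tau(F)\le L$, then by induction:

- $F$ has degree at most $2^L$;
- the absolute values of its coefficients sum to at most $2^{2^L}$;
- $F$ involves at most $2L+1$ variables.

An integer $0\le z<2^B$ satisfies $\tau(z)\le2B$.

Let $\varphi(j)$ be the least size of a Boolean circuit that outputs $p$ or $q$ on input $pq$ with probability at least $1/3$. Here $p,q$ are independent and uniform among the primes up to $2^j$. Each of our conditional results uses one of the following hypotheses.

**Hypothesis 1 (factoring).** For every $\kappa$, $\varphi(j)/j^\kappa\to\infty$.

**Hypothesis 2 (Shub–Smale [20]).** There is no sequence of nonzero integers $m_\nu$ with $\tau(m_\nu\,\nu!)\le(\log \nu)^{O(1)}$.

**Hypothesis 3 ($\tau$-conjecture [20, 21]).** There is a $\kappa$ such that every nonzero $F\in\mathbb Z[t]$ has at most $(1+\tau(F))^\kappa$ integer roots.

**Lemma 2.1.** *After $T$ operations on an input $X$, every stored number has the form $U(X)/V(X)$ with $V(X)\neq0$. All these polynomials $U,V$ are computed by one program over $\mathcal C$ of length at most $4T$.*

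*If two inputs give the same sign to every $F$ with $\tau_{\mathcal C}(F)\le4T$, then for each choice of random bits the two runs agree during the first $T$ operations and the tests that follow them.*

*Proof.* Keep numerators and denominators separately. An operation on two fractions takes at most four steps. The sign of $U/V$ is determined by the signs of $U$ and $V$, so the second claim follows by induction along the run. ∎

The first part applies equally to formal computations with rational functions.

**Lemma 2.2.** *For each finite $\mathcal C\subset\mathbb C$ there is a constant $\gamma_{\mathcal C}$ with the following property. Let $F(X)\neq0$ and $\tau_{\mathcal C}(F)\le L$. Then there is a nonzero $G\in\mathbb Z[X,Y]$, where $Y$ are new variables, such that:*

1. *$\tau(G)\le\gamma_{\mathcal C}(L+1)$;*
2. *whenever a tuple $\phi(W)$ of integer polynomials satisfies $F(\phi(W))=0$, also $G(\phi(W),Y)=0$.*

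*Proof.* Write $\mathbb Q(\mathcal C)=\mathbb Q(\eta,\theta)$, where $\eta$ is a transcendence basis and $\theta$ has degree $d$ over $\mathbb Q(\eta)$. After scaling $\theta$, its monic minimal polynomial has coefficients in $\mathbb Z[\eta]$.

Each constant is a fraction with numerator in $\mathbb Z[\eta,\theta]$ and denominator in $\mathbb Z[\eta]$. Run the program for $F$ on such fractions, storing numerators by their coordinates in the basis $1,\theta,\dots,\theta^{d-1}$. Each step costs a bounded number of ring operations on the coordinates. We obtain

$$
V(\eta)F(X)=\sum_{j<d}\theta^jG_j(X,\eta),\qquad V(\eta)\ne0,\qquad \tau(G_j)\le\gamma_{\mathcal C}(L+1).
$$

Take any nonzero $G_j$ as $G$. If $F(\phi(W))=0$, linear independence of the powers of $\theta$ gives $G(\phi(W),\eta)=0$. Algebraic independence of $\eta$ then gives $G(\phi(W),Y)=0$. ∎

## 3. The complexity of identifying the optimal partition

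For $a\in[1,4]^r$ and $t\ge0$, consider the problem $\Pi_r(a,t)$:

$$
\begin{array}{ll}
\min & \displaystyle\sum_{i=1}^r\big[(a_i+1)x^i_1+(a_i-1)x^i_2\big]+t\,x^{r+1}\\[2pt]
\text{s.t.} & 2x^i_3-x^{r+2}=1,\quad i=1,\dots,r,\\
& x^{r+1}+x^{r+2}=1 .
\end{array}\tag{3.1}
$$

Here $x^1,\dots,x^r$ lie in three-dimensional cones and $x^{r+1},x^{r+2}\ge0$, so $k=r+2$. Only the cost vector depends on $(a,t)$.

The dual maximizes $y_0+y_1+\dots+y_r$. Its slacks are

$$
s^i=(a_i+1,\ a_i-1,\ -2y_i),\qquad s^{r+1}=t-y_0,\qquad s^{r+2}=\sum_{i=1}^ry_i-y_0 .
$$

The cone constraint on $s^i$ says that $y_i^2\le a_i$. We also use the system

$$
y_i^2\le a_i\quad(i=1,\dots,r),\qquad y_1+\dots+y_r\ge t. \tag{3.2}
$$

It is a SOCO feasibility problem, and also an SDO feasibility problem with blocks of order at most two.

Put $\beta_i=\sqrt{a_i}$ and $\delta=t-\Sigma\beta$. System (3.2) is feasible exactly when $\delta\le0$.

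**Lemma 3.1.** *Problem (3.1) satisfies the standing assumptions. If $\delta\ne0$, it has a unique primal-dual optimal solution, and*

$$
\mathcal R=\{1,\dots,r\},\qquad \mathcal T=\emptyset,\qquad \sigma_1=\min\{1,|\delta|\},\qquad\sigma_2\ge1 .
$$

*For $\delta>0$ we have $\mathcal B=\{r+2\}$ and $\mathcal N=\{r+1\}$. For $\delta<0$ these two sets are exchanged.*

*Proof.* The rows of $A$ are independent. A strictly feasible primal point is $x^i=(1,0,\tfrac34)$, $x^{r+1}=x^{r+2}=\tfrac12$. A strictly feasible dual point is $y_i=0$, $y_0=-1$.

The unique dual solution is $y_i=\beta_i$, $y_0=\min\{t,\Sigma\beta\}$. One of $s^{r+1},s^{r+2}$ is zero, and the other equals $|\delta|$. Complementarity forces $x^{r+2}=\xi$ and $x^{r+1}=1-\xi$, where $\xi=1$ if $\delta>0$ and $\xi=0$ if $\delta<0$. It also forces

$$
x^i=\frac{1+\xi}{4\beta_i}\,(a_i+1,\ 1-a_i,\ 2\beta_i).
$$

This determines the partition and $\sigma_1$. For $i\le r$ we have $\kappa_i=2\min\{x^i_1,s^i_1\}\ge1$, because $a_i+1\ge2\beta_i$. ∎

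We measure the difficulty of this family by a single quantity. An *annihilator of order $r$* is a nonzero polynomial $F\in\mathbb Z[a,t,Y]$, with any additional variables $Y$, such that

$$
F(\beta^2,\Sigma\beta,Y)=0\quad\text{identically in }\beta,Y. \tag{3.3}
$$

Let $\ell(r)$ be the least value of $\tau(F)$ over these annihilators. It is finite, since $\prod_{\epsilon\in\{\pm1\}^r}(t-\epsilon^T\beta)$ is a polynomial in $\beta^2$ and $t$.

Replacing each $\beta_i$ by $\epsilon_i\beta_i$ in (3.3) gives

$$
F(\beta^2,\epsilon^T\beta,Y)=0\quad\text{for all }\epsilon\in\{\pm1\}^r. \tag{3.4}
$$

The next theorem is unconditional. It gives one pair of problems that no short computation can tell apart.

**Theorem 3.2.** *Let $L\ge1$ and $\gamma_{\mathcal C}(L+1)<\ell(r)$. There are a rational $\beta\in[1,2]^r$ and a rational $\delta_0\in(0,1)$ such that every $F$ with $\tau_{\mathcal C}(F)\le L$ has the same sign at the two points*

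$$
(a,t)=(\beta^2,\ \Sigma\beta\pm\delta_0).
$$

*If $\mathcal C=\{0,1\}$, it suffices that $L<\ell(r)$, and one can take*

$$
\log\log(1/\delta_0)\le L+O(\log(L+r)).
$$

*Proof.* Let $\mathcal P$ be the finite set of nonzero polynomials $F(a,t)$ with $\tau_{\mathcal C}(F)\le L$. For $F\in\mathcal P$, the polynomial $\tilde F(\beta)=F(\beta^2,\Sigma\beta)$ is nonzero. Otherwise Lemma 2.2 would give an annihilator with a program shorter than $\ell(r)$.

Choose a rational $\beta\in[1,2]^r$ at which no $\tilde F$ vanishes. By continuity, every sufficiently small $\delta_0$ works.

Now let $\mathcal C=\{0,1\}$ and $L<\ell(r)$. Each $\tilde F$ is nonzero directly from the definition of $\ell$. Counting programs gives $|\mathcal P|\le(3(L+r+3)^2)^{L+1}$.

The product of all the $\tilde F$ has degree at most $Q=2^{L+1}|\mathcal P|$. It is therefore nonzero at some $\beta\in\{1,1+1/Q,\dots,2\}^r$. Each $\tilde F$ has integer coefficients and degree at most $2^{L+1}$, so

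$$
|\tilde F(\beta)|\ge Q^{-2^{L+1}} .
$$

Put $R=2r+2$. For $|t-\Sigma\beta|\le1$, all coordinates of $(\beta^2,t)$ are at most $R$ in absolute value. Hence

$$
|\partial_tF(\beta^2,t)|\le2^L\,2^{2^L}R^{2^L}\le(4R)^{2^L}.
$$

With $\delta_0=(8RQ^2)^{-2^L}$, no $F\in\mathcal P$ vanishes on the segment $|t-\Sigma\beta|\le\delta_0$. The bound on $\delta_0$ follows from $\log Q=O(L\log(L+r))$. ∎

It remains to show that $\ell(r)$ is large. The first step is to observe that, modulo a small prime, the $2^r$ hyperplanes in (3.4) cover almost every point.

**Lemma 3.3.** *Let $m\ge1$ and $r\ge2m+3$. There is a nonzero integer $M$, divisible by every prime up to $2^m$, with*

$$
\tau(M)=O\big((\ell(r)+r)^2\big).
$$

*Proof.* Let $F$ be an annihilator with $\tau(F)=\ell(r)$, and put $G(\beta,t,Y)=F(\beta^2,t,Y)$. Then $G\ne0$ and $\tau(G)\le L:=\ell(r)+r$. We may assume that there are at most $2L+1$ variables $Y$.

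Choose all coordinates of $(\beta,t,Y)$ independently and uniformly from $\{0,\dots,2^B-1\}$, where $B=L+2r+3$. By the Schwartz–Zippel lemma,

$$
\Pr[G(\beta,t,Y)=0]\le2^{L-B}\le\tfrac18 .
$$

Fix an odd prime $p\le2^m$. Let $Z$ count the vectors $\epsilon\in\{\pm1\}^r$ with $t\equiv\epsilon^T\beta\pmod p$. If $Z>0$, then (3.4) shows that $p$ divides $G(\beta,t,Y)$.

Suppose first that $(\beta,t)$ is exactly uniform modulo $p$. The vectors $(-\epsilon,1)$ are pairwise linearly independent modulo $p$. The events counted by $Z$ are thus pairwise independent, each with probability $1/p$. Chebyshev's inequality gives

$$
\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac p{2^r}.
$$

The actual distribution modulo $p$ is within total variation distance $(r+1)p/2^B\le p/2^r$ of the uniform one. Summing over primes, the probability that $Z=0$ for some odd $p\le2^m$ is at most $2^{2m+1-r}\le\frac14$.

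Consequently, at some point the value of $G$ is nonzero and divisible by all these primes. Let $M$ be twice this value. Writing down the point takes $O(LB)=O(L^2)$ steps, and evaluating $G$ takes at most $L$ more. ∎

**Lemma 3.4.** *Let $G\in\mathbb Z[W,t]$ be nonzero, with $\tau(G)\le L$ and $L\ge1$. Suppose that $G(W,z(W))=0$ for $J$ distinct polynomials $z\in\mathbb Z[W]$. Then some nonzero polynomial in $\mathbb Z[t]$ has at least $J$ integer roots and a program of length $O(L^2)$.*

*Proof.* The product of the $J$ factors $t-z(W)$ divides $G$. So $J\le2^L$, and each $z$ has degree at most $2^L$ and involves only variables that occur in $G$.

Multiply the leading coefficient of $G$ in $t$ by all pairwise differences of the $z$. The result is a nonzero polynomial of degree at most $2^{3L+1}$. It is nonzero at some integer point with coordinates in $[0,2^{3L+1}]$. Substitute this point for $W$. ∎

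**Theorem 3.5.**

1. *Under Hypothesis 1, $\ell(r)/r^\kappa\to\infty$ for every $\kappa$. If $\varphi(j)\ge2^{j^\kappa}$ for some $\kappa>0$ and all large $j$, then $\ell(r)\ge2^{\Omega(r^\kappa)}$.*
2. *Under Hypothesis 2, $\ell(r)$ is not bounded by any polynomial.*
3. *Under Hypothesis 3, $\ell(r)\ge2^{\Omega(r)}$.*

*Proof.*

1. Let $r$ be large and $m=\lfloor(r-3)/2\rfloor$. Take $M$ from Lemma 3.3 and put $L=\tau(M)$. Since $|M|\le2^{2^L}$, it has at most $2^L$ prime divisors.

   Let $\rho(j)$ be the fraction of the primes up to $2^j$ that divide $M$. Then $\rho(m)=1$. For $j>m$, the prime number theorem gives $\pi(2^j)\le3\pi(2^{j-1})$ and $\pi(2^j)\ge2^{j/2}$. Therefore
   $$
   \rho(j-1)/3\le\rho(j)\le2^{L-j/2}.
   $$
   The first $j>m$ with $\rho(j)\le\frac34$ thus satisfies $\rho(j)\ge\frac14$ and $j\le\max\{m+1,2L+2\}$.

   For two random primes $p,q\le2^j$, exactly one divides $M$ with probability $2\rho(j)(1-\rho(j))\ge\frac38$. In that event $\gcd(M,pq)$ is $p$ or $q$. A Boolean circuit finds this gcd by running the program for $M$ modulo $pq$ and applying Euclid's algorithm. Hence
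   $$
   \varphi(j)\le(\ell(r)+r)^{O(1)}\quad\text{for some }j\ge r/3 .
   $$
   Both claims follow.

2. Given $\nu\ge2$, put $m=\lceil\log \nu\rceil$ and $r=2m+3$. Every prime occurs in $\nu!$ with exponent less than $\nu$. So $\nu!$ divides $M^{2^m}$, and $\tau(M^{2^m})\le\tau(M)+m$. A polynomial bound on $\ell$ would contradict Hypothesis 2.

3. By (3.4), Lemma 3.4 applies to $F(\beta^2,t,Y)$ with the $2^r$ roots $\epsilon^T\beta$. Hypothesis 3 gives $2^r\le(\ell(r)+r)^{O(1)}$. ∎

We can now prove the main result.

**Theorem 3.6.** *Suppose that an algorithm identifies the optimal partition of $\Pi_r(a,t)$, or decides feasibility of (3.2), in at most $T(r)$ operations. It need only be correct for rational $(a,t)$ with $\delta\ne0$, and it may be randomized with error at most $1/3$. Then*

$$
T(r)\ge\Omega(\ell(r))-O(r),
$$

*with constants depending only on $\mathcal C$. In particular, under any one of Hypotheses 1–3, $T(r)$ is not bounded by a polynomial.*

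*Proof.* The data are obtained from $(a,t)$ in at most $2r+3$ operations. Put $L=4(T(r)+2r+3)$, and suppose that $\gamma_{\mathcal C}(L+1)<\ell(r)$.

By Lemma 2.1, the algorithm has the same output distribution on the two inputs of Theorem 3.2. By Lemma 3.1, their optimal partitions differ. Also, (3.2) is feasible for exactly one of them. The algorithm cannot be correct on both, so $\gamma_{\mathcal C}(L+1)\ge\ell(r)$. Now apply Theorem 3.5. ∎

Table 3.1 collects the resulting bounds.

**Table 3.1.** Operations needed to identify the optimal partition with $k$ cones of dimension at most three.

| Hypothesis | Lower bound |
|---|---|
| Shub–Smale | not polynomial in $k$ |
| Factoring | exceeds every polynomial for all large $k$ |
| Factoring needs size $2^{j^\kappa}$ | $2^{\Omega(k^\kappa)}$ |
| $\tau$-conjecture | $2^{\Omega(k)}$ |

**Corollary 3.7.** *Assume any one of Hypotheses 1–3.*

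1. *SOCO feasibility and SDO feasibility are not in $\mathrm P_{\mathbb R}$, and $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.*
2. *Neither feasibility nor infeasibility of (3.2) has binary certificates that can be verified in polynomially many operations.*
3. *Neither task of Theorem 3.6 can be done in polynomially many operations with an oracle for LO problems of polynomial size. The oracle returns the status of the problem and its lexicographically first optimal basis.*

*Proof.* Item 1 follows from Theorem 3.6. The set $\{(a,t):a\in[1,4]^r,\ t\le\sum\sqrt{a_i}\}$ and its complement are both in $\mathrm{NP}_{\mathbb R}$, because one can guess the square roots.

For items 2 and 3, use that $\ell(r)$ exceeds any given polynomial for infinitely many $r$. In item 2, each fixed certificate produces the same run on the two inputs of Theorem 3.2. It is therefore accepted on both or on neither.

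In item 3, Cramer's rule shows that the oracle's answer is determined by the signs of the minors of the matrix of LO data. The entries of this matrix are fractions as in Lemma 2.1. After clearing denominators, each minor has a division-free program of polynomial length [3]. By induction along the run, both inputs receive the same oracle answers. ∎

Thus a positive solution of Smale's ninth problem for LO would not carry over to SOCO. The quantitative part of Theorem 3.2 also shows how the condition numbers must enter.

**Corollary 3.8.** *Assume any one of Hypotheses 1–3, and put $\sigma=\min\{\sigma_1,\sigma_2,\frac14\}$. For no $\kappa>0$ and $\varepsilon\in(0,1)$ does an algorithm with constants $\{0,1\}$ identify the partition of all problems (3.1) with $\delta\ne0$ in*

$$
k^\kappa\,\big(\log\log(1/\sigma)\big)^{1-\varepsilon}
$$

*operations.*

*Proof.* Put $L=k^{\lceil(\kappa+2)/\varepsilon\rceil}$. For infinitely many $r$ we have $L<\ell(r)$. For large such $r$, Theorem 3.2 and Lemma 3.1 give two problems with $\log\log(1/\sigma)\le2L$.

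On these problems the algorithm would stop after $T\le2L/k^2$ operations. Then $4(T+2r+3)\le L$ for large $r$. By Lemma 2.1 it would return the same partition for both. ∎

The exponent 1 is attained on this family by Newton's method, as in [24]. Start from $u_i=2$ and iterate $u_i\leftarrow(u_i+a_i/u_i)/2$. The intervals $[\sum a_i/u_i,\ \sum u_i]$ contain $\Sigma\beta$ and shrink quadratically. They exclude $t$ after $O(r\log\log(r/\sigma))$ operations.

## 4. Generalizations to rounding and to problems with few cones

We first show that knowing the partition does not make rounding easy.

Take $t=3r$ in (3.1). Then $\sigma_1=1$, $\sigma_2\ge1$, the partition is known, and the optimal value is $2\Sigma\beta$. For $\beta$ with independent coordinates, the $2^r$ conjugates $\epsilon^T\beta$ are distinct. Hence $\mathbb Q(\beta)=\mathbb Q(a,\Sigma\beta)$. For generic data, the optimal solution is therefore a rational function of the data and the optimal value, so irrationality is no obstacle to computing it.

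For each $a$, let $\mathcal U(a)$ be any nonempty relatively open set of strictly feasible primal-dual points. For example, it may be the interior of the central path neighborhood of [23, Section 4], restricted to an arbitrarily small duality gap.

**Theorem 4.1.** *Suppose that a deterministic algorithm receives $\Pi_r(a,3r)$ for any real $a\in[1,4]^r$, together with its optimal partition, its exact optimal value, and an arbitrary point of $\mathcal U(a)$. If it always returns the dual optimal solution within $T(r)$ operations, then*

$$
T(r)\ge\Omega(\ell(r))-O(r).
$$

*Under any one of Hypotheses 1–3, this is not polynomially bounded.*

*Proof.* The solutions of the primal and dual equations are parametrized by the free coordinates

$$
w=\big((x^i_1,x^i_2)_{i\le r},\ x^{r+2},\ y\big).
$$

Choose $\beta\in(1,2)^r$ algebraically independent over $\mathbb Q(\mathcal C)$. Then choose a point of $\mathcal U(\beta^2)$ whose coordinates $w$ are algebraically independent over $\mathbb Q(\mathcal C,\beta)$.

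The whole input is obtained from $(a,z,w)=(\beta^2,\Sigma\beta,w)$ in $O(r)$ operations. By Lemma 2.1, the output $y_1=\beta_1$ is the value of a fraction $U/V$ of polynomials in $(a,z,w)$, with programs of length $O(T(r)+r)$.

Put $F=U^2-a_1V^2$. This polynomial is nonzero, because $V\ne0$ and the two terms have degrees of different parity in $a_1$. It vanishes at our input. By algebraic independence, $F(\beta^2,\Sigma\beta,w)=0$ identically. Lemma 2.2 now gives $\ell(r)=O(T(r)+r)$. ∎

Next we consider few cones of large dimension. Grigoriev and Pasechnik [10] decide solvability of $K$ quadratic equations in $n$ real variables with $n^{O(K)}$ operations. With two squared slack variables, each cone constraint becomes two quadratic equations. SOCO feasibility can therefore be decided in $n^{O(k)}$ operations. Under the $\tau$-conjecture the linear dependence of the exponent on $k$ is necessary.

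**Theorem 4.2.** *Assume Hypothesis 3 and fix $\mathcal C$. There are $\kappa>0$ and $h_0$ such that the following holds for all $h\ge h_0$ and $d\ge2$. Every algorithm deciding feasibility of $(D)$, with $2h+1$ cones of dimension at most $2d+2$, needs at least $d^{\kappa h}$ operations on some real input.*

*Proof.* For $e,f,g\in\mathbb R^d$ and $\rho>0$, let $v(e,f,g,\rho)$ be the minimum of

$$
\sum_{j=1}^d\big[(e_ju_j-f_j)^2+(e_ju'_j-g_j)^2\big]\quad\text{subject to}\quad\|u\|^2+\|u'\|^2\le\rho .
$$

Put $\omega_j=f_j^2+g_j^2$, and define

$$
R(\lambda)=\sum_j\frac{\omega_je_j^2}{(e_j^2+\lambda)^2},\qquad
S(\lambda)=\sum_j\frac{\omega_j\lambda^2}{(e_j^2+\lambda)^2}.
$$

If $\lambda>0$ and $\rho=R(\lambda)$, the optimality conditions hold with multiplier $\lambda$ at $(u_j,u_j')=e_j(f_j,g_j)/(e_j^2+\lambda)$. Hence $v=S(\lambda)$. Differentiation gives

$$
S'(\lambda)=-\lambda R'(\lambda). \tag{4.1}
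$$

Take $h$ copies with independent data, indexed by $i$. The inequality $\sum_iv_i\le t$ is a feasibility problem with two cones of dimension $2d+2$ per copy and one half-line. Suppose that an algorithm decides it in $T$ operations.

*Step 1: a vanishing polynomial.* Choose positive $e,f,g,\lambda$ for all copies, algebraically independent over $\mathbb Q(\mathcal C)$. Set $\rho_i=R_i(\lambda_i)$ and $t=\sum_iS_i(\lambda_i)$. Feasibility changes as $t$ crosses this value.

Only finitely many polynomials have programs of a given length. By Lemma 2.1 and continuity, some nonzero $F(e,f,g,\rho,t)$ with $\tau_{\mathcal C}(F)=O(T+hd)$ must vanish at this point. By algebraic independence,

$$
F\Big(e,f,g,\big(R_i(\lambda_i)\big)_i,\sum_iS_i(\lambda_i)\Big)=0 \tag{4.2}
$$

is an identity of rational functions.

*Step 2: a substitution with many rational roots.* For each copy, take new independent variables $e_j,\zeta_j,\lambda_j$ $(j=1,\dots,d)$ and $\rho$. Let $W$ collect these variables over all copies. Define $\omega_1,\dots,\omega_d$ by the linear system

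$$
R(\lambda_l)=\rho,\qquad l=1,\dots,d .
$$

Its matrix is nonsingular, because the $d$ functions $e_j^2/(e_j^2+\lambda)^2$ of $\lambda$ are linearly independent. Now put

$$
f_j=\frac{\omega_j+\zeta_j^2}{2\zeta_j},\qquad g_j=\frac{\omega_j-\zeta_j^2}{2\sqrt{-1}\,\zeta_j}.
$$

Then $f_j^2+g_j^2=\omega_j$ and $f_j-\sqrt{-1}\,g_j=\zeta_j$.

Each $\lambda_l$ is algebraic over $\mathbb C(e,f,g,\rho)$. Indeed, it solves $R(\lambda)=\rho$, and this equation is nontrivial since $R(\infty)=0$. Comparing transcendence degrees shows that the $3d+1$ elements $e,f,g,\rho$ are algebraically independent. Thus $F$ remains a nonzero polynomial in $t$ after the substitution. By (4.2), it has the roots

$$
\sum_{i=1}^hS_i(\lambda_{i,l_i})\in\mathbb Q(W),\qquad(l_1,\dots,l_h)\in\{1,\dots,d\}^h . \tag{4.3}
$$

These $d^h$ roots are distinct. To see this, extend the derivation $\partial/\partial\rho_i$ of $\mathbb C(e,f,g,\rho)$ to its algebraic extension $\mathbb C(W)$, and call it $D_i$. It vanishes on the variables of the other copies.

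Differentiating $R_i(\lambda_{i,l})=\rho_i$ gives $R_i'(\lambda_{i,l})D_i\lambda_{i,l}=1$. By (4.1), $D_i$ maps the root (4.3) to $-\lambda_{i,l_i}$. So the root determines every $l_i$.

*Step 3: counting.* The substitution and all the values $S_i(\lambda_{i,l})$ can be computed in $O(hd^3)$ operations. Let $\Delta\in\mathbb Z[W]$ be the product of the denominators of these values supplied by Lemma 2.1. Substitute $t=t'/\Delta$ and take the numerator, again by Lemma 2.1.

The result is a nonzero polynomial in $(W,t')$. It has a program of length $O(T+hd^3)$ over $\mathcal C\cup\{\sqrt{-1}\}$, and it has $d^h$ distinct roots $t'\in\mathbb Z[W]$. Lemmas 2.2 and 3.4 and Hypothesis 3 yield

$$
d^h\le(T+hd^3)^{O(1)} .
$$

For large $h$, this gives $T\ge d^{\kappa h}$ for a fixed $\kappa>0$ and all $d\ge2$. ∎

In this construction $k=2h+1$ and $n=4h(d+1)+1$. Other sizes are obtained by padding. For fixed $\varepsilon>0$ and large $k\le n^{1-\varepsilon}$, Hypothesis 3 therefore implies that the complexity of SOCO feasibility is $n^{\Theta(k)}$.

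## 5. Conclusions

The identification theorem of Terlaky and Wang depends on condition numbers. We have shown that, in the Blum–Shub–Smale model, no polynomial algorithm removes this dependence unless factoring is easy and the Shub–Smale hypothesis fails. The obstruction is present under strict complementarity and with a fixed matrix of small integers, where LO is polynomially solvable. Under the same assumptions, SOCO and SDO feasibility lie outside $\mathrm P_{\mathbb R}$, although they have polynomial real certificates for both answers.

Two questions remain open.

First, with an exact square root operation, family (3.1) is easy. Theorem 3.6 thus shows that, under our hypotheses, square roots cannot be eliminated from decision algorithms at polynomial cost. It does not decide whether general SOCO becomes polynomial once they are allowed.

Second, the pairs in Theorem 3.2 have exponentially long rational data. Our bounds therefore leave room for algorithms that are polynomial in the dimensions and the bit length together.
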